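# Approximation Algorithms for Deadline-TSP and Orienteering with Several Clocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Deadline-TSP problem, a node pays its prize if it is reached by its deadline. We ask what happens when travel advances $d$ clocks at once, such as time, fuel and tolls. Each edge then has $d$ unrelated non-negative integer lengths, and each node has a deadline on every clock. For $d\ge2$, the best ratio that we can derive from earlier work is $O(\log n)$, even when all nodes have the same deadlines.

Let $d$ be any fixed number, and let $\Delta$ bound the deadlines and budgets. On undirected graphs we give a $3.53$-approximation for point-to-point orienteering with $d$ budgets, in time polynomial in $n$ and $\Delta$. For Deadline-TSP with $d$ clocks we give a $3.53$-approximation in time $(n\Delta)^{O(\log\Delta)}$, and an $O(\log\log\Delta)$-approximation in time polynomial in $n$ and $\Delta$. No budget or deadline is exceeded. The same results hold on directed graphs, with $3.53$ replaced by a larger constant that is again independent of $d$.

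## 1. INTRODUCTION

A courier can reach the next town quickly by a toll road or slowly for free. Each customer pays only if the delivery is early enough and the expenses run up so far are low enough. Which route earns the most? Without the tolls, this is the *Deadline-TSP* problem of Bansal, Blum, Chawla and Meyerson [2]. With them, there are two *clocks*, and each customer has a deadline on both. We study this problem for any fixed number $d$ of clocks. We also study *point-to-point orienteering with $d$ budgets*, in which the walk must reach a given destination within a budget on every clock, and all nodes on it count.

The case of one clock has a long history. Blum et al. [4] gave the first constant factor approximation for orienteering. Bansal et al. [2] gave a 3-approximation for the point-to-point version, later improved to $2+\epsilon$ [7], and derived an $O(\log n)$-approximation for Deadline-TSP. Friggstad and Swamy [10] obtained a constant factor for Deadline-TSP in time $n^{O(\log n\Delta)}$, for integer distances at most $\Delta$. Bansal et al. also considered one kind of second constraint at each node, a release date, and paid another logarithmic factor for it. Zhao and Xiao [13] recently gave an $O(\sqrt{\log n/\log\log n})$-approximation for that problem, and showed that it has no polynomial-time constant factor approximation unless P = NP. Our question is what it costs when the additional constraints are deadlines on other clocks.

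The closest earlier results concern a second resource that is consumed at the nodes served, and so does not depend on the route between them. Gupta et al. [11] and Alemán Espinosa and Swamy [1] add one such knapsack constraint to orienteering at a constant loss. The latter also allow deadlines on this resource, in quasi-polynomial time. Orienteering with two costs on the edges has been studied heuristically (see, e.g., [12]). The only guarantee we know for it comes from running submodular orienteering on the graph of pairs (node, clock readings). This gives ratio $O(\log n)$ for both of our problems, in quasi-polynomial time by [9], and in time polynomial in $n$ and $\Delta$ by the recent algorithm of Belgi and Nutov [3].

The one-clock algorithms rest on the *excess* of a path, its length minus the distance between its ends. Excess bounds the error made in approximating a piece of the optimum, and it is also the amount recovered by skipping that piece. With two clocks the second property fails. Join $r$ to $t$ by a chain of $2m$ links, each a pair of parallel edges of lengths $(1,0)$ and $(0,1)$. Add two direct edges of lengths $(m+1,0)$ and $(0,m+1)$, and let the budget be $(m,m)$. Under every weighting of the clocks, at least about half of the budget is excess. Yet no feasible walk has a unit to spare on either clock.

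**Our Results.** Fix $d$, let the lengths be non-negative integers, and let $\Delta$ bound the deadlines and budgets. On undirected graphs we give the following deterministic algorithms.

- A $3.53$-approximation for point-to-point orienteering with $d$ budgets, in time polynomial in $n$ and $\Delta$ (Theorem 7).
- A $3.53$-approximation for Deadline-TSP with $d$ clocks, in time $(n\Delta)^{O(\log\Delta)}$ (Theorem 10).
- An $O(\log\log\Delta)$-approximation for Deadline-TSP with $d$ clocks, in time polynomial in $n$ and $\Delta$ (Theorem 11).

In the first two results, the number of clocks affects only the running time. All three extend to directed graphs with larger constants. The dependence on $\Delta$ in the first disappears if the budgets may be exceeded by a factor $1+\epsilon$ (Corollary 8). With strict constraints, no finite ratio is possible in polynomial time, unless P = NP, if $d\ge 2$ and lengths are written in binary, or if $d$ is part of the input (Section 2).

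We count as excess only those savings that set no clock back, and show that this smaller quantity still controls the error of approximation. To do so we redo the decomposition of Blum et al. [4] with a distance that depends on the clock readings. A minimax argument then mixes prize-collecting walks with shortcuts, so that a piece of the route nearly breaks even on all clocks in expectation. Paying for some pieces by skipping others is the idea of [2]. Guessing checkpoints at geometrically growing excess, and solving a coverage problem between them, is the idea of [10].

Section 2 fixes notation. Section 3 treats a single piece of the route, and Section 4 joins the pieces. Sections 5 and 6 apply this to orienteering and to Deadline-TSP. Section 7 lists open questions.

## 2. NOTATION AND PRELIMINARIES

Let $G=(V,E)$ be a graph on $n$ nodes, possibly with parallel edges. It has a root $r$, rational prizes $\Pi(v)\ge0$, and lengths $\ell:E\to\mathbb Z_{\ge0}^d$. The length $\ell(P)$ of a walk is the sum of its edge lengths, with multiplicity. Vectors are compared coordinatewise. Let $\Lambda=\{0,\dots,\Delta\}^d$, where $\Delta\ge4$.

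In *Deadline-TSP*, each node has a down-closed set $D(v)\subseteq\Lambda$ of acceptable clock readings. A walk from $r$ collects $\Pi(v)$, at most once, if some prefix ending at $v$ has length in $D(v)$. One deadline per clock makes $D(v)$ a box, but any down-closed set, given as a table, is allowed. Let $A(\gamma)=\{v:\gamma\in D(v)\}$. This set shrinks as $\gamma$ grows.

In *orienteering*, we are given a node $t$ and a budget $B\in\Lambda$, and seek an $r$–$t$ walk of length at most $B$ whose nodes have the largest total prize. We assume that a feasible walk exists, and we set $D(v)=\Lambda$ for all $v$. In both problems OPT denotes the optimal prize, which we assume is positive.

Throughout, $d$ is fixed, and *efficient* means polynomial in $\Delta$ and the input size. Both conventions are needed to decide even whether one prize, at the end of a chain of parallel pairs, can be reached. Pairs of lengths $(a_j,0)$ and $(0,a_j)$ encode Partition. With unbounded $d$, lengths 0 and 1 encode Vertex Cover: the pair for a vertex charges either a common clock, whose budget is the cover size, or the clocks of its incident edges, each with budget 1.

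**Legs and excess.** A *state* is a pair $(x,\alpha)\in V\times\Lambda$. We write $(x,\alpha)\to(x',\beta)$ if some $x$–$x'$ walk $Q$ has $\ell(Q)\le\beta-\alpha$. This relation is reflexive and transitive. We call such a pair of states a *leg*, the walk $Q$ a *connector*, and the vector $\beta-\alpha-\ell(Q)\ge0$ a *saving* of the leg. For a price vector $p\ge0$, define
$$\mathrm{ex}_p(\sigma,\tau)=\max\{p\cdot s:\ s\text{ is a saving of the leg }(\sigma,\tau)\}.$$
We write $\mathrm{ex}_i$ when $p$ is the $i$th unit vector, and $\mathrm{ex}=(\mathrm{ex}_1,\dots,\mathrm{ex}_d)\in\Lambda$. Note that $\mathrm{ex}(\sigma,\sigma)=0$. Legs, savings and their connectors can be found efficiently by a search in $V\times\Lambda$.

**Fact 1.** If $\sigma\to\sigma'\to\sigma''$, then $\mathrm{ex}_p(\sigma,\sigma')+\mathrm{ex}_p(\sigma',\sigma'')\le \mathrm{ex}_p(\sigma,\sigma'')$.

**Fact 2.** For every leg, $\mathrm{ex}_p\le p\cdot\mathrm{ex}$.

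The first fact follows by concatenating connectors. The second holds because every saving is at most $\mathrm{ex}$.

A leg $(\sigma,\tau)$ *serves* a set $O$ if $O$ can be ordered as $u_1,\dots,u_m$, with readings $\gamma_j\in D(u_j)$, so that
$$\sigma\to(u_1,\gamma_1)\to\dots\to(u_m,\gamma_m)\to\tau. \tag{1}$$

**The subroutine.** Let $\delta>0$ be a small rational constant, independent of $d$, to be fixed in Section 4. We use one polynomial-time routine for scalar lengths, called *Stroll*. It takes non-negative node weights, nodes $u,u'$, and a bound $b\ge\mathrm{dist}(u,u')$. It returns a $u$–$u'$ walk of length at most $\kappa b$, whose weight is at least $1-\delta$ times that of any $u$–$u'$ walk of length at most $b$.

On undirected graphs we can take $\kappa=2+\delta$. Chaudhuri et al. [6] give a $(2+\delta)$-approximation for the shortest $u$–$u'$ walk that visits at least $k$ nodes. To handle weights, set to zero the weight of each node that lies on no $u$–$u'$ walk of length at most $b$, and let $w_{\max}$ be the largest remaining weight. If $w_{\max}=0$, return a shortest path. Otherwise replace each node $v$ by $1+\lfloor nw(v)/(\delta w_{\max})\rfloor$ coincident copies and try every $k$. This loses weight at most $\delta w_{\max}$.

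On directed metrics, Zhao and Xiao [13, Theorem 4] give such a routine with an absolute constant $\kappa$, which we take to be at least 2, and with no loss of weight. We apply it with distances capped at $\kappa b+1$. Nothing else below uses symmetry.

Our constants are
$$\lambda=\frac1{2\kappa-1},\qquad H=\Big\lceil\frac{4d^2}{\delta}\Big\rceil,\qquad M=2d\kappa(H+1),\qquad N=\Big\lceil\frac{32M^2d^3}{\delta^4}\Big\rceil .$$
The target ratio is $\rho=3.53$ on undirected graphs and $\rho=2\kappa$ on directed graphs.

## 3. A SINGLE LEG

In this section we fix a leg from $\sigma=(x,\alpha)$ to $\tau=(x',\beta)$, and node weights $w\ge0$. Excess without arguments refers to this leg. We construct a random $x$–$x'$ walk that competes with every set the leg serves, and whose expected length exceeds $\beta-\alpha$ by only a small fraction of $\mathrm{ex}$.

### 3.1 Separating the nodes

A dynamic program over states may count a node many times. To prevent this, we look for nested sets that separate the early nodes of a route from the late ones. For a price vector $p>0$, let
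$$\phi_p(v,\gamma)=\min\{p\cdot\ell(Q):\ Q\text{ is an }x\text{–}v\text{ walk with }\ell(Q)\le\gamma-\alpha\},$$
where the minimum of the empty set is $\infty$. This function is non-increasing in $\gamma$. A *$p$-ball* is a set $\{v:\phi_p(v,\gamma)\le\theta\}$ with $\gamma\in\Lambda$ and $\theta\in\mathbb R$. There are at most $(n+1)|\Lambda|$ such sets, including $\emptyset$, and they can be listed efficiently.

**Lemma 1.** *For every chain (1) there are a set of cuts $C\subseteq\{1,\dots,m-1\}$ and $p$-balls $S_j$ for $j\in C$, increasing with $j$, such that $u_a\in S_j$ if and only if $a\le j$, and*
$$\sum_{j<m,\ j\notin C}p\cdot(\gamma_{j+1}-\gamma_j)\le2\,\mathrm{ex}_p .$$

*Proof.* Let $\phi_j=\phi_p(u_j,\gamma_j)$ and $f_j=\mathrm{ex}_p(\sigma,(u_j,\gamma_j))$. By definition, $\phi_j+f_j=p\cdot(\gamma_j-\alpha)$. By Fact 1, $0\le f_1\le\dots\le f_m\le\mathrm{ex}_p$.

Let $\theta_j=\max_{a\le j}\phi_a$. Put $j<m$ in $C$ if $\phi_a>\theta_j$ for all $a>j$, and in that case let $S_j=\{v:\phi_p(v,\gamma_j)\le\theta_j\}$. These sets increase, since $\gamma_j$ and $\theta_j$ do. For $a\le j$ we have $\phi_p(u_a,\gamma_j)\le\phi_a\le\theta_j$. For $a>j$ we have $\phi_p(u_a,\gamma_j)\ge\phi_a>\theta_j$.

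If $j<m$ is not a cut, the step from $j$ to $j+1$ lies in an interval $[a,a']$ with $\phi_{a'}\le\phi_a$. For such an interval,
$$p\cdot(\gamma_{a'}-\gamma_a)=(\phi_{a'}-\phi_a)+(f_{a'}-f_a)\le f_{a'}-f_a .$$
Take a minimal family of these intervals covering all steps that are not cuts. No step lies in three of them, because among three intervals with a common step, two cover the third. Summing over the family gives at most $2(f_m-f_1)\le2\,\mathrm{ex}_p$. □

### 3.2 One price vector

We now run Stroll between consecutive cuts. We use the cuts of two price vectors. The first, $p$, measures the error. The second, $\bar p$, will keep the error bounded on the clocks to which $p$ gives little weight.

**Lemma 2.** *Given rational $p,\bar p>0$, we can efficiently find an $x$–$x'$ walk $P$, a set $X$ of its nodes, and vectors $b,q\in\mathbb Z^d_{\ge0}$ such that:*

*(a) $w(X)\ge(1-\delta)w(O)$ for every set $O$ that the leg serves;*

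*(b) $p\cdot b\le2\,\mathrm{ex}_p$, $\ \bar p\cdot b\le2\,\mathrm{ex}_{\bar p}$, and $p\cdot q\le\kappa\,p\cdot b$;*

*(c) $\alpha+\ell(P)\le\beta+q-b$;*

*(d) each $v\in X$ ends a prefix $P'$ with $\alpha+\ell(P')\le\gamma+q$ for some $\gamma\in D(v)$.*

*Proof.* A *fence* is either $V$ or the union of a $p$-ball and a $\bar p$-ball. A *plan* consists of a chain
$$\sigma\to(v_1,\alpha_1)\to(v_1',\beta_1)\to\dots\to(v_k,\alpha_k)\to(v_k',\beta_k)\to\tau$$
and fences $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k$, where $k\ge0$. Let $b=\sum_h(\beta_h-\alpha_h)\in\Lambda$.

For each $h$, let $U_h=(F_h\setminus F_{h-1})\cap A(\alpha_h)$. Run Stroll from $v_h$ to $v_h'$, with edge lengths $p\cdot\ell(e)$, bound $p\cdot(\beta_h-\alpha_h)$, and the weights $w$ restricted to $U_h$. Let $P_h$ be the resulting walk, and $X_h$ the set of its nodes in $U_h$. The *value* of the plan is $\sum_hw(X_h)$. The sets $U_h$ are disjoint, so the value equals $w(X)$ for $X=\bigcup_hX_h$.

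Choose a plan of largest value among those satisfying the first two inequalities of (b). The plan with $k=0$ satisfies them. A dynamic program finds the best plan efficiently, with its table indexed by the last state, the last fence, and the partial sum of $b$.

Join the walks $P_h$ by connectors to form $P$, and let $q=\sum_h\ell(P_h)$. The guarantee of Stroll gives $p\cdot q\le\kappa\,p\cdot b$. The connectors have total length at most $\beta-\alpha-b$, which gives (c). Those before $P_h$ have total length at most $\alpha_h-\alpha$, which gives (d) with $\gamma=\alpha_h$.

For (a), take a chain (1) for a nonempty $O$. Apply Lemma 1 to both $p$ and $\bar p$, and split the chain into blocks at all cuts of either kind. The first and last states of the blocks form the chain of a plan. The last block gets the fence $V$. A block ending at $j<m$ gets the union of the latest $p$-ball and the latest $\bar p$-ball with index at most $j$, where a missing ball counts as $\emptyset$. This fence contains $u_a$ exactly when $a\le j$, so the fences strictly increase.

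The vector $b$ of this plan is the sum of the steps that are cuts of neither kind, so it satisfies both inequalities by Lemma 1. Since the sets $D(v)$ are down-closed, all nodes of block $h$ lie in $U_h$. They also lie on a $v_h$–$v_h'$ walk of length at most $\beta_h-\alpha_h$. Hence the plan has value at least $(1-\delta)w(O)$. □

### 3.3 All clocks at once

An *option* for the leg is a triple $(P,X,z)$, consisting of an $x$–$x'$ walk, a set of its nodes, and an integer vector, such that:

- **(O1)** $\alpha+\ell(P)\le\beta+z$, and $-M\,\mathrm{ex}\le z\le M\,\mathrm{ex}$;
- **(O2)** each $v\in X$ ends a prefix $P'$ with $\alpha+\ell(P')\le\gamma+M\,\mathrm{ex}$ for some $\gamma\in D(v)$.

A *lottery* is a distribution on finitely many options with $\mathbb E[z]\le\frac{\delta}{2d}\,\mathrm{ex}$. A mixture of lotteries is a lottery. Figure 1 shows how we construct one.

> **Input:** A leg and weights $w$.
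> **Output:** A lottery for the leg.
>
> 1. Let $e_i=\max\{\mathrm{ex}_i,1/(2M)\}$ and $\bar p_i=1/e_i$.
> 2. For each $y\in\{1,\dots,H+1\}^d$, let $p_i=y_i/e_i$, and:
>    - (a) Compute $P,X,b,q$ by Lemma 2, and a connector $Q$ whose saving $s$ has $p\cdot s=\mathrm{ex}_p$.
>    - (b) Let $\mathcal L_y$ choose $(P,X,q-b)$ with probability $\lambda$, and $(Q,\emptyset,-s)$ otherwise.
> 3. By linear programming, find and return a mixture of the $\mathcal L_y$ with $\mathbb E[z]\le\frac\delta{2d}\,\mathrm{ex}$.

**Figure 1: Algorithm *Lottery***

**Lemma 3.** *Algorithm Lottery efficiently returns a lottery on at most $2(H+1)^d$ options, with $\mathbb E[w(X)]\ge(1-\delta)\lambda\,w(O)$ for every set $O$ that the leg serves.*

*Proof.* We first check that the triples in step 2 are options. Fact 2 gives $\mathrm{ex}_{\bar p}\le d$, so $\bar p\cdot b\le2d\le M$. Since $\bar p\le p\le(H+1)\bar p$, we also have
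$$\bar p\cdot q\le p\cdot q\le\kappa\,p\cdot b\le2d\kappa(H+1)=M.$$
Thus $b_i,q_i\le Me_i$. If $\mathrm{ex}_i=0$, these integers are at most $1/2$ and so vanish. Otherwise $e_i=\mathrm{ex}_i$. Hence $0\le b,q\le M\,\mathrm{ex}$, and $(P,X,q-b)$ is an option by Lemma 2(c) and (d). The other triple is an option because $0\le s\le\mathrm{ex}$.

Each $\mathcal L_y$ has the required expected weight by Lemma 2(a). It remains to show that step 3 is feasible. Let $\mu(y)$ be the vector with entries $\mathbb E_{\mathcal L_y}[z_i]/e_i$. By Lemma 2(b) and the choice of $\lambda$,
$$y\cdot\mu(y)=\lambda\,p\cdot(q-b)-(1-\lambda)\,\mathrm{ex}_p\le\big(2\lambda(\kappa-1)-(1-\lambda)\big)\,\mathrm{ex}_p=0 .$$
The negative entries of $\mu(y)$ have total magnitude at most $\lambda\,\bar p\cdot b+(1-\lambda)\,\bar p\cdot s\le2d$.

Given any probability vector $\pi$ on the clocks, take $y_i=\lfloor H\pi_i\rfloor+1$. Then $y-H\pi\in[0,1]^d$, and so
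$$H\,\pi\cdot\mu(y)=y\cdot\mu(y)-(y-H\pi)\cdot\mu(y)\le2d .$$
By the minimax theorem, some convex combination of the vectors $\mu(y)$ has every entry at most $2d/H\le\delta/(2d)$. This is the required bound on the clocks with $\mathrm{ex}_i>0$. On the other clocks, $z_i=0$ in every option. □

## 4. JOINING THE LEGS

A lottery keeps time only approximately, and only in expectation. To meet strict constraints we use many legs, and skip a small random fraction of them to build up a reserve.

A *schedule* with $L$ legs is a chain
$$(r,0)=\sigma_1\to\tau_1\to\sigma_2\to\dots\to\sigma_L\to\tau_L\to\sigma_{L+1}.$$
Its $j$th leg is $(\sigma_j,\sigma_{j+1})$, and the *core* of that leg is $(\sigma_j,\tau_j)$. From now on $\alpha_j$ denotes the reading of $\sigma_j$. Prize is collected in the cores, while whole legs supply the reserve.

Given a lottery for each core, we form a random walk by making the following choice independently for every $j$.

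- With probability $\delta$, *skip* leg $j$. Choose a clock $i$ uniformly, and follow a fixed connector of the leg that saves $\mathrm{ex}_i(\sigma_j,\sigma_{j+1})$ on clock $i$. Set $X_j=\emptyset$.
- Otherwise, draw $(P,X_j,z)$ from the lottery of the core. Follow $P$, and then a fixed connector of $(\tau_j,\sigma_{j+1})$.

Let $Z_j$ be the length traveled on leg $j$ minus $(\alpha_{j+1}-\alpha_j)$.

We say that a set $J$ of indices *backs* an index $j\notin J$ if for every clock $i$ there is a number $\theta_i\ge0$ such that:

- every core with index in $J\cup\{j\}$ has $\mathrm{ex}_i\le2\theta_i$;
- either $\theta_i=0$, or at least $N$ legs with index in $J$ have $\mathrm{ex}_i\ge\theta_i$.

**Lemma 4.** *If $J$ backs $j$, then with probability at least $1-\delta^2$,*
$$\sum_{h\in J}Z_h+M\,\mathrm{ex}(\sigma_j,\tau_j)\le0. \tag{2}$$

*Proof.* Fix a clock $i$ and write $\theta=\theta_i$. If $\theta=0$, then by (O1) no term of (2) is ever positive in coordinate $i$.

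Otherwise let $g_h=\min\{\mathrm{ex}_i(\sigma_h,\sigma_{h+1}),2\theta\}$ for $h\in J$, and let $R=\sum_{h\in J}g_h\ge N\theta$. By Fact 1 and the first condition above, $g_h\ge\mathrm{ex}_i(\sigma_h,\tau_h)$. Define $Y_h$ to be $-g_h$ if leg $h$ is skipped for clock $i$, zero if it is skipped for another clock, and $z_i$ otherwise. These variables are independent, and
$$(Z_h)_i\le Y_h,\qquad|Y_h|\le Mg_h,\qquad\mathbb E[Y_h]\le-\frac\delta dg_h+\frac\delta{2d}g_h=-\frac{\delta}{2d}g_h .$$
So $Y=\sum_hY_h$ has mean at most $-\delta R/(2d)$ and variance at most $M^2\sum_h g_h^2\le2M^2\theta R$.

Since $N\ge8dM/\delta$, we have $M\,\mathrm{ex}_i(\sigma_j,\tau_j)\le2M\theta\le\delta R/(4d)$. Thus (2) fails in coordinate $i$ only if $Y$ exceeds its mean by more than $\delta R/(4d)$. By Chebyshev's inequality, this has probability at most
$$\frac{32M^2d^2\theta}{\delta^2R}\le\frac{32M^2d^2}{\delta^2N}\le\frac{\delta^2}d .$$
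A union bound over the clocks completes the proof. □

For Deadline-TSP, we call a schedule *safe* if every $j$ is backed by $\{1,\dots,j-1\}$. For orienteering, we call it *safe* if $\sigma_{L+1}=(t,B)$ and every $j$ is backed by the set of all other indices.

**Lemma 5.** *For a safe schedule and any lotteries for its cores, some outcome of the random walk is feasible and collects prize at least $(1-2\delta)\,\mathbb E\big[\Pi(\bigcup_jX_j)\big]$.*

*Proof.* Let $\mathcal G_j$ be the event (2) for the set that backs $j$. It does not depend on the choice made for leg $j$.

Suppose that $v\in X_j$ and $\mathcal G_j$ holds. In Deadline-TSP, (O2) shows that the walk reaches $v$ at a reading at most
$$\sum_{h<j}Z_h+\gamma+M\,\mathrm{ex}(\sigma_j,\tau_j)\le\gamma$$
for some $\gamma\in D(v)$. In orienteering, (O1) gives $Z_j\le M\,\mathrm{ex}(\sigma_j,\tau_j)$, so the total length $B+\sum_hZ_h$ is at most $B$. In both cases the walk is feasible and collects $v$.

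Fix $v$. Let $a_j=\Pr[v\in X_j]$ and $c_j=\prod_{h<j}(1-a_h)$. By independence and Lemma 4, the probability that $j$ is the first index with $v\in X_j$ and that $\mathcal G_j$ fails is at most
$$a_j\min\{c_j,\delta^2\}\le\delta a_j\sqrt{c_j}\le2\delta\big(\sqrt{c_j}-\sqrt{c_{j+1}}\big).$$
The last step uses $1-\sqrt{1-a_j}\ge a_j/2$. These bounds sum to at most $2\delta(1-c_{L+1})$, and $1-c_{L+1}=\Pr[v\in\bigcup_jX_j]$. So with probability at least $(1-2\delta)\Pr[v\in\bigcup_jX_j]$, the walk is feasible and collects $v$. Multiply by $\Pi(v)$ and sum over $v$. □

The lotteries must also avoid collecting the same nodes. We arrange this by a discrete form of the continuous greedy method [5], shown in Figure 2.

> **Input:** A schedule with $L$ legs.
> **Output:** A feasible walk, if one is found.
>
> 1. Let $w=\Pi$ and $T=\lceil1/\delta\rceil$.
> 2. In each of $T$ rounds, for $j=1,\dots,L$:
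>    - (a) Run Lottery on core $j$ with the current weights $w$.
>    - (b) Multiply each $w(v)$ by $1-(1-\delta)\Pr[v\in X]/T$, where the probability refers to this lottery.
> 3. Give each core the uniform mixture of its $T$ lotteries.
> 4. List all outcomes of the random walk, and return the feasible one of largest prize.

**Figure 2: Algorithm *Join***

Each leg has a constant number of choices, so Join takes time $2^{O(L)}$ times a polynomial in $\Delta$ and the input size.

**Lemma 6.** *Let $\delta$ be a sufficiently small absolute constant. If the schedule is safe and its cores serve disjoint sets $O_1,\dots,O_L$ with union $O$, then Join collects at least $\Pi(O)/((1-\delta)\rho)$.*

*Proof.* Let $\lambda'=(1-\delta)^2\lambda$, and let $\Gamma_k$ be the total weight removed in the first $k$ rounds. By Lemma 3, the step for core $j$ removes at least $\lambda'/T$ times the current weight of $O_j$. Weights only decrease, and after round $k$ the set $O$ has weight at least $\Pi(O)-\Gamma_k$. Therefore
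$$\Gamma_k-\Gamma_{k-1}\ge\frac{\lambda'}T\big(\Pi(O)-\Gamma_k\big),$$
which gives $\Gamma_T\ge\big(1-(1+\lambda'/T)^{-T}\big)\Pi(O)$.

In the random walk, $\Pr[v\in X_j]$ is the sum of the $T$ quantities $(1-\delta)\Pr[v\in X]/T$ used for core $j$. Since $1-\sum_k a_k\le\prod_k(1-a_k)$ for $a_k\in[0,1]$, the final weight of $v$ is at least $\Pi(v)\Pr[v\notin\bigcup_jX_j]$. Hence $\mathbb E[\Pi(\bigcup_jX_j)]\ge\Gamma_T$.

By Lemma 5, Join collects at least a fraction $(1-2\delta)\big(1-(1+\lambda'/T)^{-T}\big)$ of $\Pi(O)$. This fraction does not involve $d$. As $\delta\to0$, it tends to $1-e^{-1/3}>1/3.53$ on undirected graphs, and to $1-e^{-\lambda}>1/(2\kappa)$ on directed graphs. □

We fix $\delta$ as in Lemma 6. It remains to cut the optimal walk into a short safe schedule.

## 5. POINT-TO-POINT ORIENTEERING

With budgets alone, a saving is useful wherever it occurs, and a constant number of legs suffices. Let $K=\lceil dN/\delta\rceil$. Our algorithm runs Join on every schedule that has at most $K$ legs and ends at $(t,B)$, and keeps the best walk.

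**Theorem 7.** *For every fixed $d$, point-to-point orienteering with non-negative integer lengths and $d$ budgets of size at most $\Delta$ has a $\rho$-approximation in time polynomial in $\Delta$ and the input size. Here $\rho=3.53$ on undirected graphs, and $\rho$ is an absolute constant on directed graphs.*

*Proof.* There are $(n|\Lambda|)^{O(K)}$ schedules, which gives the running time.

List the states of an optimal walk in order, and assign the prize of each node to its first occurrence. Divide the list greedily into consecutive groups, each as long as possible subject to carrying prize at most $\mathrm{OPT}/K$ outside its first state. For every group but the last, that prize together with the prize of the next state exceeds $\mathrm{OPT}/K$. These portions of the prize are disjoint, so the number of groups is some $L\le K$. Let $\sigma_j$ and $\tau_j$ be the first and last states of group $j$, and let $\sigma_{L+1}=(t,B)$.

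Let $\theta_i$ be the $(N+1)$th largest value of $\mathrm{ex}_i$ among the legs, counted with multiplicity, or $0$ if $L\le N$. At most $dN$ legs have $\mathrm{ex}_i>\theta_i$ for some $i$. For each of them, reset $\tau_j=\sigma_j$. Such a core still serves the node of $\sigma_j$. So the cores serve disjoint sets of total prize at least $(1-dN/K)\,\mathrm{OPT}\ge(1-\delta)\,\mathrm{OPT}$.

Every core now has $\mathrm{ex}_i\le\theta_i$. If $\theta_i>0$, then for each $j$, at least $N$ legs other than $j$ have $\mathrm{ex}_i\ge\theta_i$. The schedule is therefore safe, and Lemma 6 applies. □

**Corollary 8.** *Fix $d$, and let lengths and budgets be written in binary. In time polynomial in the input size and $1/\epsilon$, we can find an $r$–$t$ walk of length at most $(1+\epsilon)B$ and prize at least $\mathrm{OPT}/\rho$.*

*Proof.* Delete every edge that exceeds some budget. On each clock with $B_i>0$, measure lengths in units of $\epsilon B_i/n^2$, round them down, and use the budget $\lfloor n^2/\epsilon\rfloor$. The optimal walk remains feasible. Apply Theorem 7. In the resulting walk, erase the loops between consecutive first visits of nodes, and those after the last first visit. The walk keeps all its nodes and has at most $n^2$ edges, so undoing the rounding adds at most $\epsilon B_i$ on clock $i$. □

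## 6. DEADLINE-TSP

With deadlines, a saving helps only if it has already been made. We therefore let the cores grow with the reserve. Increasing $\Delta$ by one, we assume that $A(\Delta,\dots,\Delta)=\emptyset$.

### 6.1 A constant factor approximation

For a schedule, let $\theta_i(j)$ be the $N$th largest value of $\mathrm{ex}_i$ among legs $1,\dots,j-1$, or $0$ if $j\le N$. Call the schedule *regular* if $\mathrm{ex}_i(\sigma_j,\tau_j)\le2\theta_i(j)$ for all $i$ and $j$. Since $\theta_i(j)$ is non-decreasing in $j$, a regular schedule is safe. Let
$$L_0=1+dN\big(1+\lceil\log_2(\Delta+1)\rceil\big).$$

**Lemma 9.** *There is a regular schedule with $L\le L_0$ legs and $\alpha_{L+1}=(\Delta,\dots,\Delta)$, whose cores serve disjoint sets $O_1,\dots,O_L$ of total prize $\mathrm{OPT}$.*

*Proof.* Stop an optimal walk when it collects its last prize, so that all its readings lie in $\Lambda$. List its states in order, and assign each collected node to one state at which it is collected.

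Start with $\sigma_1=(r,0)$. Given $\sigma_j$, let $\tau_j$ be the last state of the list, at or after $\sigma_j$, such that $\mathrm{ex}_i(\sigma_j,\tau_j)\le2\theta_i(j)$ for all $i$. The state $\sigma_j$ itself qualifies. Let $\sigma_{j+1}$ be the next state of the list. If there is none, let $\sigma_{j+1}$ be the last node with reading $(\Delta,\dots,\Delta)$, and stop. The schedule is regular, and its cores partition the list.

Each leg $j$ but the last has $\mathrm{ex}_i\ge2\theta_i(j)+1$ for some clock $i$. Charge the leg to one such clock. If $\theta_i$ has value $\theta$ at some point, then after $N$ further charges to clock $i$ its value is at least $2\theta+1$. Since $\theta_i\le\Delta$, each clock receives fewer than $N(1+\log_2(\Delta+1))$ charges. □

We run Join on each of the $(n|\Lambda|)^{O(L_0)}$ schedules with at most $L_0$ legs, and keep the best walk. Lemmas 6 and 9 give the following.

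**Theorem 10.** *For every fixed $d$, Deadline-TSP with $d$ clocks, non-negative integer lengths and deadlines at most $\Delta$ has a $\rho$-approximation in time $(n\Delta)^{O(\log\Delta)}$ times a polynomial in the input size. Here $\rho=3.53$ on undirected graphs, and $\rho$ is an absolute constant on directed graphs.*

### 6.2 An $O(\log\log\Delta)$ approximation

Since $2^{O(L_0)}$ is polynomial in $\Delta$, the only inefficient step above is guessing the schedule. We can replace it by the rectangle decomposition of Bansal et al. [2, Section 5.1]. They decompose a sequence of up to $n$ nodes and lose a factor $O(\log n)$. We decompose the sequence of legs and lose $O(\log L_0)$.

**Theorem 11.** *Under the assumptions of Theorem 10, for every integer $k\ge2$ there is an $O(1+\log(d\log\Delta)/\log k)$-approximation in time $(n\Delta)^{O(k)}$ times a polynomial in the input size. In particular, for fixed $d$ there is an efficient $O(\log\log\Delta)$-approximation.*

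*Proof.* Consider the schedule of Lemma 9. A node $v\in O_j$ lies in $A(\alpha_j)$, and $A(\alpha_{L+1})=\emptyset$. So there is a unique $j'\ge j$ with $v\in A(\alpha_{j'})\setminus A(\alpha_{j'+1})$. Place the legs in order at the leaves of a complete $k$-ary tree of height $h=\lceil\log_kL_0\rceil$, padding with copies of the leg $(\sigma_{L+1},\sigma_{L+1})$. The *class* of $v$ is the height of the lowest common ancestor of leaves $j$ and $j'$.

Some class has prize at least $\mathrm{OPT}/(h+1)$, and $L_0=O(d^{10}\log\Delta)$. It therefore suffices to collect an absolute constant fraction of the prize of any one class. We run the following two algorithms and keep the better walk.

*Class 0.* Consider any triple $\sigma\to\tau\to\sigma'$, where $\sigma$ and $\sigma'$ have readings $\alpha$ and $\alpha'$. Run Lottery on $(\sigma,\tau)$ with the prizes restricted to $A(\alpha)\setminus A(\alpha')$, and call the expected weight the *value* of the triple.

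Find a regular schedule with at most $L_0$ legs whose triples $(\sigma_j,\tau_j,\sigma_{j+1})$ have the largest total value. A dynamic program does this efficiently. Its table is indexed by the number of legs so far, the current state, and the $N$ largest leg excesses so far on each clock. By Lemmas 3 and 9, the total value is at least $(1-\delta)\lambda$ times the prize of class 0.

Along any schedule, the sets $A(\alpha_j)\setminus A(\alpha_{j+1})$ are disjoint. So with these lotteries, $\mathbb E[\Pi(\bigcup_jX_j)]$ is at least $1-\delta$ times the total value. We list the $2^{O(L_0)}$ outcomes of the random walk and apply Lemma 5.

*Classes $s\ge1$.* A *block* is a chain of states $\nu_0\to\dots\to\nu_k$, with readings $\beta_0,\dots,\beta_k$. For each block, and for $a=1,\dots,k$ in turn, apply Theorem 7 between the nodes of $\nu_{a-1}$ and $\nu_a$ with budget $\beta_a-\beta_{a-1}$. Restrict the prizes to the nodes of $A(\beta_a)\setminus A(\beta_k)$ not yet credited to the block, and credit the block with those that are visited.

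By dynamic programming, find a sequence of at most $L_0$ blocks with the largest total credit, such that the first starts at $(r,0)$ and each later one starts where its predecessor ends. Concatenate their walks. All budgets are met, so a node credited in step $a$ of a block is reached at a reading at most $\beta_a$, and is collected. No node is credited to two blocks, because the sets $A(\beta_0)\setminus A(\beta_k)$ of the blocks are disjoint.

Now fix $s\ge1$. Each tree node of height $s$ defines a block, whose states are the boundaries of its $k$ children. Omitting the blocks that consist only of padding, we get one of the sequences considered above. Fix one of these blocks, and let $S$ be the set credited to it. Let $W_a$ consist of the nodes of class $s$ in the sets $O_j$ under its $a$th child.

For $v\in W_a$, the leaf $j'$ lies under a later child of the same tree node. Hence $W_a\subseteq A(\beta_a)\setminus A(\beta_k)$. Also, $W_a$ lies on a walk that is feasible in step $a$. So step $a$ earns at least $\Pi(W_a\setminus S)/\rho$. Summing over $a$, as in the greedy analysis of [8], gives
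$$\rho\,\Pi(S)\ge\sum_a\Pi(W_a)-\Pi(S).$$
Thus the total credit is at least $1/(\rho+1)$ times the prize of class $s$. There are at most $(n|\Lambda|)^{k+1}$ blocks, which gives the running time. □

## 7. CONCLUSION

For any fixed number of clocks, orienteering on undirected graphs has a $3.53$-approximation in pseudo-polynomial time, and Deadline-TSP has one in time $(n\Delta)^{O(\log\Delta)}$. We do not know whether Deadline-TSP with two or more clocks has a constant factor approximation in pseudo-polynomial time. It would also be interesting to reach ratio $2+\epsilon$ for orienteering with several budgets, as [7] does for one. Finally, the exponents in our running times are large polynomials in $d$, and we have made no attempt to reduce them.
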